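# Happy for Everyone: A Dictatorship Theorem for the Logic of Happiness under Tame Welfare Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add to the epistemic logic of happiness and sadness a planner whose utility is a continuous Paretian function of the utilities of finitely many individuals. If this function is tame (o-minimally definable, for example semialgebraic), then the logic can be axiomatized by finitely many schematic axioms and rules if and only if the function is a dictatorship. Tameness cannot be dropped: the laws common to all continuous Paretian functions have a finite axiomatization, and some non-dictatorial function obeys no further laws. Imperfect information cannot be dropped either: under perfect information, maximin has a finitely axiomatizable logic, and up to rescaling it is the only tame, symmetric, quasi-concave welfare function that does.

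## 1. Introduction

People are often happy or sad on behalf of others. Ortony, Clore, and Collins treat such reactions as a separate family of emotions [11], and Adam, Herzig, and Longin formalize them in modal logic [1]. An agent who cares about several people, such as a parent or an artificial assistant serving a household, must also weigh their interests against each other. The standard way to describe this weighing is a social welfare function. Bentham's sum of utilities and Rawls' minimum are the best known examples.

Azimipour and Naumov call an agent happy about a statement if she knows it, it is not true in all worlds, and she prefers every world where it holds to every world where it fails [3]. Sadness is defined dually. They propose a finite list of axioms for these modalities and also discuss a semantics based on utilities. Many of their examples concern one agent being happy about the happiness of another. Their axioms, however, treat the preferences of different agents as unrelated.

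We keep their language and their definitions, and suppose that the utility of one agent, the *planner*, is a welfare function $F$ of the utilities of the others. Welfare functions are assumed to be continuous and to respect unanimous strict preference. We ask when the laws connecting the planner's emotions to those of the individuals can be generated by finitely many schematic axioms and rules. The answer has the form of Arrow's theorem [2], with finite axiomatizability in place of independence.

- **For tame $F$, the logic is finitely axiomatizable exactly when $F$ is a dictatorship** (Theorem 3). For every other tame $F$, even infinitely many axioms and rules do not suffice if the number of variables in them is bounded. The tame functions include the utilitarian, Nash, Atkinson, Gini, median, and maximin functions.
- The laws that hold for *all* welfare functions are finitely axiomatizable. They form the logic of a single function that is neither tame nor dictatorial (Theorem 4).
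- Under *perfect* information, maximin has a finitely axiomatizable logic. Up to rescaling, no other tame, symmetric, quasi-concave welfare function has one (Theorem 5).

The closest earlier results concern particular rules. Pauly axiomatizes the collective judgments produced by majority, consensus, and dictatorship [12], and advocates studying which rules can be axiomatized in a fixed language [13]. Moss and Pedersen show that measurable majorities are not finitely axiomatizable [10]. In measurement theory, Scott and Suppes prove that no single universal sentence axiomatizes finite difference structures [14], and Titiev obtains such a result for additive conjoint measurement [15]. Tversky gives a representability condition for polynomial conjoint measurement [16]. We know of no earlier classification covering all tame welfare functions.

Our construction in Section 8 builds on this tradition. It uses long versions of the Thomsen cancellation condition [7], which o-minimality lets us apply to functions that satisfy no algebraic identity. Functions such as maximin need a different argument, given in Section 7. It rests on a feature of the semantics of [3]: a preference shows up as an emotion only where the agent has the relevant knowledge.

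Sections 2–4 introduce the setting and an example. Sections 5–8 prove the negative results. Sections 9–12 give three axiom systems, prove them sound and complete, and derive the three theorems above.

## 2. Epistemic Models with a Planner

Fix a set $I=\{1,\dots,n\}$ of individuals, where $n\ge2$. The set of agents is $\mathcal A=I\cup\{0\}$, and agent $0$ is the planner.

**Definition 1.** A *welfare function* is a continuous function $F:\mathbb R^n\to\mathbb R$ such that $F(x)<F(y)$ whenever $x_i<y_i$ for all $i\in I$. It is *dictatorial* if it depends on only one argument. It is *tame* if it is definable, with parameters, in an o-minimal expansion of the ordered field of reals.

By continuity, a welfare function is nondecreasing in each argument. Semialgebraic functions are tame. By Wilkie's theorem [17], so are functions whose definitions also use exponentiation and logarithms. Functions defined only for positive utilities are covered by substituting $e^{x_i}$ for $x_i$, which changes nobody's preferences.

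We need two standard facts about o-minimal structures [6, Chapters 3 and 7].

- **(T1)** If $P\subseteq\mathbb R^p\times\mathbb R$ is definable, then there is a finite bound on the number of connected components of the sets $P_e=\{x\mid(e,x)\in P\}$.
- **(T2)** The domain of a definable partial function $h$ from $\mathbb R^2$ to $\mathbb R$ is a finite union of subsets of vertical lines, graphs of functions of the first coordinate, and open cells on which $h$ is continuously differentiable. An open cell meets each vertical line in a possibly empty interval.

**Definition 2.** A *frame* is a tuple $(W,\{\sim_a\}_{a\in\mathcal A},\{u_a\}_{a\in\mathcal A})$, where $W$ is a nonempty set of worlds, $\sim_a$ is an equivalence relation on $W$, and $u_a:W\to\mathbb R$. It is an *$F$-frame* if $u_0=F(u_1,\dots,u_n)$. It has *perfect information* if each $\sim_a$ is equality. A *model* is a frame with a valuation $\pi$ that assigns a subset of $W$ to each propositional variable.

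A set $X$ is a *cut* of a real function $u$ if $u(w)<u(v)$ for all $w\notin X$ and $v\in X$. The empty set and the whole domain are cuts. An *$a$-cut* is a cut of $u_a$. A set is *visible* to agent $a$ if it includes some $\sim_a$-class or is disjoint from some $\sim_a$-class. A set $X$ *splits* a set $B$ if both $B\cap X$ and $B\setminus X$ are nonempty.

## 3. Syntax and Semantics

We use the language of [3], with countably infinitely many variables:
$$\varphi::=p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf N\varphi\mid\mathsf K_a\varphi\mid\mathsf H_a\varphi\mid\mathsf S_a\varphi .$$
The modalities express truth in all worlds, knowledge, happiness, and sadness. We write $\overline{\mathsf N}$ for $\neg\mathsf N\neg$ and $\|\varphi\|$ for the set of worlds satisfying $\varphi$.

**Definition 3.** Variables and Boolean connectives are interpreted as usual, and

1. $w\Vdash\mathsf N\varphi$ if $\|\varphi\|=W$;
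2. $w\Vdash\mathsf K_a\varphi$ if $\|\varphi\|$ includes the $\sim_a$-class of $w$;
3. $w\Vdash\mathsf H_a\varphi$ if $w\Vdash\mathsf K_a\varphi$, $\|\varphi\|\ne W$, and $\|\varphi\|$ is an $a$-cut;
4. $w\Vdash\mathsf S_a\varphi$ if $w\Vdash\mathsf K_a\varphi$, $\|\varphi\|\ne W$, and $W\setminus\|\varphi\|$ is an $a$-cut.

This is the semantics of [3] for the preferences induced by the functions $u_a$. A formula is *valid* in a frame if it holds in all worlds under all valuations. Let $L(F)$ be the set of formulae valid in all $F$-frames. Let $L^{\mathrm{pi}}(F)$ be the set of formulae valid in all $F$-frames with perfect information.

**Definition 4.** A *calculus* is a set of rules $\varphi_1,\dots,\varphi_r/\psi$, each usable in all its substitution instances. Rules with $r=0$ are axioms. A logic is *finitely axiomatizable* if it is the set of theorems of a finite calculus. It is *boundedly axiomatizable* if, for some $k$, it is the set of theorems of a calculus in which each rule has at most $k$ variables.

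Finite axiomatizability implies bounded axiomatizability. We will use two abbreviations:
$$\begin{aligned}
\mathsf C_a\varphi&:=\overline{\mathsf N}\mathsf H_a\varphi\vee\overline{\mathsf N}\mathsf S_a\neg\varphi\vee\mathsf N\varphi\vee\mathsf N\neg\varphi,\\
\mathsf D_a\varphi&:=\mathsf N\big((\mathsf K_a\varphi\wedge\neg\mathsf N\varphi\to\mathsf H_a\varphi)\wedge(\mathsf K_a\neg\varphi\wedge\neg\mathsf N\neg\varphi\to\mathsf S_a\neg\varphi)\big).
\end{aligned}$$
Their meaning can be read off Definition 3.

**Lemma 1.** *Formula $\mathsf C_a\varphi$ holds iff $\|\varphi\|$ is an $a$-cut visible to $a$. Formula $\mathsf D_a\varphi$ holds iff $\|\varphi\|$ is an $a$-cut or is not visible to $a$.* ∎

## 4. Cake Scenario

The logic does depend on the welfare function. Suppose that a parent has two children and one cake. Either the first child gets the cake, or the second does, or they fight over it and most of it lands on the floor. The children's utilities in these three worlds are $(4,0)$, $(0,4)$, and $(1,1)$. Everyone sees what happens.

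**Proposition 1.** *For $n=2$, the following formula belongs to $L(\min)$ but not to $L(x_1+x_2)$:*
$$\mathsf C_1p\wedge\mathsf C_2q\wedge\mathsf C_0r\wedge\overline{\mathsf N}(r\wedge\neg p)\wedge\overline{\mathsf N}(r\wedge\neg q)\wedge p\wedge q\to r.$$

*Proof.* Let $p$ and $q$ say that the first and the second child, respectively, got some cake. Let $r$ say that no cake was wasted. If the parent adds utilities, then the formula fails in the third world.

Now let the antecedent hold at a world $w$ of a $\min$-model. Choose $v\Vdash r\wedge\neg p$ and $v'\Vdash r\wedge\neg q$. Then
$$u_0(w)>\min(u_1(v),u_2(v'))\ge\min(u_0(v),u_0(v')).$$
Since $\|r\|$ is a $0$-cut containing $v$ and $v'$, it contains $w$. ∎

## 5. Impostors

Following a method familiar from algebraic and intermediate logic [9, 8], we look for frames that violate a logic in a way that few variables cannot detect.

**Definition 5.** A *$k$-impostor* for a logic $L$ is a frame that validates every formula of $L$ with at most $k$ variables but does not validate all of $L$.

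The next lemma handles inference rules by a substitution that is standard for discriminator varieties [4].

**Lemma 2.** *Let $L$ be the set of formulae valid in a class of frames. If $L$ has a $k$-impostor for every $k$, then $L$ is not boundedly axiomatizable.*

*Proof.* Suppose that a calculus with at most $k$ variables per rule generates $L$. Its axioms and their instances are valid in a $k$-impostor. Consider a rule $\varphi_1,\dots,\varphi_r/\psi$, with $r\geq1$, that is used in some derivation. Some substitution $\sigma$ sends all its premises into $L$. Put $\varphi=\bigwedge_i\varphi_i$ and
$$\sigma'(p)=(\mathsf N\varphi\wedge p)\vee(\neg\mathsf N\varphi\wedge\sigma(p)).$$
In a model where $\mathsf N\varphi$ holds, $\|\sigma'(\chi)\|=\|\chi\|$ for all $\chi$. In any other model, $\|\sigma'(\chi)\|=\|\sigma(\chi)\|$. Hence each $\sigma'(\varphi_i)$ is in $L$, and so $\sigma'(\psi)\in L$.

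It follows that $\mathsf N\varphi\to\psi$ is in $L$. This formula has at most $k$ variables, so it and its instances are valid in the impostor. Thus the rule preserves validity in the impostor. By induction on derivations, the impostor validates $L$, a contradiction. ∎

**Lemma 3 (transfer).** *Let $\tau$ and $\tau'$ map the worlds of two frames onto a set $T$. Suppose that for each agent $a$ there is a partition of $T$ into cells such that*

1. *in both frames, the image of each $\sim_a$-class is a cell;*
2. *if $X\subseteq T$ includes a cell or is disjoint from a cell, then $\tau^{-1}X$ is an $a$-cut iff $\tau'^{-1}X$ is an $a$-cut.*

*If $\varphi$ is valid in the second frame, then it holds throughout the first frame under every valuation that interprets the variables of $\varphi$ by unions of fibres of $\tau$.*

*Proof.* Carry the valuation of these variables to the second frame through $T$. We show by induction that the two truth sets of each subformula are the preimages of one subset of $T$. The Boolean cases are immediate, and the case of $\mathsf N$ follows from surjectivity.

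Let $X$ correspond to $\psi$. In either frame, $\mathsf K_a\psi$ holds at a world iff the cell of its image is included in $X$. If no cell is included in $X$, then $\mathsf H_a\psi$ and $\mathsf S_a\psi$ are false everywhere in both frames. Otherwise assumption 2 applies to both $X$ and $T\setminus X$, which settles these two cases. ∎

**Lemma 4 (diagram).** *Consider a finite frame in which, for each agent $a$, all $a$-cuts are visible to $a$. Take a variable $p_w$ for each world $w$. There is a formula $\Delta$ that is true under the valuation $\pi(p_w)=\{w\}$ and has the following property. Every model of $\Delta$, with utilities $\hat u_a$, has a map $\tau$ onto $W$ such that $\|p_w\|=\tau^{-1}(w)$ and*
$$u_a(\tau v)<u_a(\tau v')\ \text{ implies }\ \hat u_a(v)<\hat u_a(v').\tag{1}$$

*Proof.* Put $p_X=\bigvee_{w\in X}p_w$. Let $\Delta$ say that exactly one $p_w$ holds in each world, that each $p_w$ holds somewhere, and that $\mathsf C_ap_X$ holds for each agent $a$ and each nonempty $a$-cut $X$. To obtain (1), apply Lemma 1 to the cut $\{w\mid u_a(w)\ge u_a(\tau v')\}$. ∎

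## 6. Zigzags

We classify welfare functions by how often the planner can change her verdict while one individual gains and another loses.

**Definition 6.** A *zigzag* of $F$, for distinct individuals $i$ and $j$, is a finite sequence of points of $\mathbb R^n$, labelled alternately *high* and *low*, such that

1. the $i$-th coordinates are nondecreasing and the $j$-th coordinates are nonincreasing;
2. in every other coordinate, each high point is less than or equal to each low point;
3. $F$ is greater at each high point than at each low point.

The zigzag is *flat* if both sequences in item 1 are strictly monotone and all other coordinates are constant.

**Lemma 5.** *For every zigzag there is a flat zigzag with the same individuals and the same sequence of labels.*

*Proof.* Replace each coordinate in item 2 by a constant lying between its values at the high points and its values at the low points. Item 3 is preserved because $F$ is nondecreasing. By continuity, it also survives a small perturbation that makes item 1 strict. ∎

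The *dual* of $F$ is the welfare function $F^*(x)=-F(-x)$. Negating and reversing a zigzag of $F$ gives a zigzag of $F^*$ with the labels exchanged. Negating all utilities turns $F$-frames into $F^*$-frames and exchanges $\mathsf H$ with $\mathsf S$, as in the duality theorem of [3]. Thus $L(F)$ is boundedly axiomatizable iff $L(F^*)$ is.

For points of $\mathbb R^n$, let $\wedge$ and $\vee$ denote coordinatewise minimum and maximum.

**Lemma 6.** *If $F$ has no zigzag labelled high, low, high, then $F(x\wedge y)=\min(F(x),F(y))$ for all $x,y$.*

*Proof.* The claim is clear for comparable points. If $x$ and $y$ are incomparable and differ in exactly two coordinates, then its failure would make $x,\,x\wedge y,\,y$ such a zigzag.

In general, put $\lambda=\min(F(x),F(y))$. For $J\subseteq I$, let $z_J$ agree with $x\wedge y$ on $J$ and with $x\vee y$ elsewhere. If $|J|\le1$, then $z_J\ge x$ or $z_J\ge y$, so $F(z_J)\ge\lambda$. If $i,j\in J$ are distinct, then $z_J=z_{J\setminus\{i\}}\wedge z_{J\setminus\{j\}}$, and these two points differ in at most two coordinates. By induction, $F(x\wedge y)=F(z_I)\ge\lambda$. The opposite inequality holds by monotonicity. ∎

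**Lemma 7.** *Every non-dictatorial welfare function has a zigzag of length three.*

*Proof.* Otherwise, by Lemma 6 and its dual, $F$ preserves both minima and maxima. For $R>0$, let $e_i$ have $i$-th coordinate $R$ and all other coordinates $-R$. Since $\bigvee_ie_i=(R,\dots,R)$, we have $F(e_d)=F(R,\dots,R)$ for some $d$. Then, on $[-R,R]^n$,
$$F(x)=\min(F(x),F(e_d))=F(x\wedge e_d),$$
which depends only on $x_d$. The same $d$ occurs for arbitrarily large $R$, so $F$ is dictatorial. ∎

## 7. Bounded Zigzags

In this section, $F$ is a non-dictatorial welfare function whose zigzags have a maximal length $\ell$. Tameness is not needed.

By Lemma 7, $\ell\ge3$. After renaming individuals and passing to the dual if necessary, we have a flat zigzag $z_1,\dots,z_\ell$ for individuals $1$ and $2$ in which some consecutive points $z_{g-1},z_g,z_{g+1}$ are low, high, low. Write $z_j=(x_j,y_j,c)$, where $c=(c_3,\dots,c_n)$, and put $G(x,y)=F(x,y,c)$. Choose $\alpha<\beta$ such that $F<\alpha$ at the low points and $F>\beta$ at the high points.

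We first show that maximality forces $F$ to contain a copy of the minimum function.

**Lemma 8.** *There are strictly increasing functions $\xi:(\alpha,\beta)\to(x_{g-1},x_g)$ and $\eta:(\alpha,\beta)\to(y_{g+1},y_g)$ such that $G(\xi(\lambda),\eta(\mu))=\min(\lambda,\mu)$.*

*Proof.* By monotonicity, $G(x_{g-1},y_g)<\alpha$ and $G(x_g,y_{g+1})<\alpha$. Also $G(x_g,y_g)>\beta$. By the intermediate value theorem, we can choose $\xi$ and $\eta$ with $G(\xi(\lambda),y_g)=\lambda$ and $G(x_g,\eta(\mu))=\mu$. They are strictly increasing, and $G(\xi(\lambda),\eta(\mu))\le\min(\lambda,\mu)$.

If this inequality were strict, we could replace $z_g$ by the three points
$$(\xi(\lambda),y_g,c),\qquad(\xi(\lambda),\eta(\mu),c),\qquad(x_g,\eta(\mu),c),$$
labelled high, low, high. This would give a zigzag of length $\ell+2$. ∎

Fix $k$ and put $m=2^k+1$. Choose $\lambda_1<\dots<\lambda_{4m+2}$ in $(\alpha,\beta)$. For $1\le i\le m$, consider the following labelled points.

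| point | first coordinate | second coordinate | value of $G$ | label |
|---|---|---|---|---|
| $s_i$ | $\xi(\lambda_{4i-3})$ | $\eta(\lambda_{4i-1})$ | $\lambda_{4i-3}$ | low |
| $r_i$ | $\xi(\lambda_{4m+2})$ | $\eta(\lambda_{4i-2})$ | $\lambda_{4i-2}$ | high |
| $s_i^*$ | $\xi(\lambda_{4m+1})$ | $\eta(\lambda_{4i})$ | $\lambda_{4i}$ | low |
| $t$ | $\xi(\lambda_{4m+1})$ | $\eta(\lambda_{4m+1})$ | $\lambda_{4m+1}$ | high |

Add the points $z_j$ with $j\ne g$, keeping their labels. For each individual $a\ge3$, set the $a$-th coordinate to $c_a-\varepsilon$ at all high points and to $c_a+\varepsilon$ at all low points. Take $\varepsilon>0$ so small that every strict inequality between values of $G$ at these finitely many points also holds between the values of $F$. The *true utilities* of a point are its coordinates and, for the planner, its value under $F$.

Let $S=\{s_1,\dots,s_m\}$ and $W=S\cup\{r_1,\dots,r_m,t\}\cup\{z_j\mid j\ne g\}$. Define a frame $\mathfrak F$ on $W$ as follows.

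- The utilities are the true ones, except that $u_1(s_i)$ is raised to $u_1(t)$ for every $i$.
- Agent $1$ has two indistinguishability classes, $S$ and $W\setminus S$.
- All other agents distinguish all worlds.

No $1$-cut of $\mathfrak F$ splits $S$. Hence all cuts are visible, and Lemma 4 provides a formula $\Delta$. Let $U=\{t,r_1,\dots,r_m\}\cup\{z_j\mid j>g\}$.

**Lemma 9.** *Formula $\Delta\wedge\mathsf K_1\neg p_U\to\mathsf S_1\neg p_U$ belongs to $L(F)$ and is not valid in $\mathfrak F$.*

*Proof.* Under the valuation of Lemma 4, the formula fails at $s_1$, because $S$ is disjoint from $U$ and $u_1(s_1)=u_1(t)$.

Suppose that it fails in an $F$-model with utilities $\hat u_a$. Then $\|p_U\|$ is nonempty and is not a $1$-cut. So there are worlds $v,w$ with $\tau v\in U$, $\tau w\notin U$, and $\hat u_1(v)\le\hat u_1(w)$. By (1), this forces $\tau v=t$ and $\tau w=s_i$ for some $i$. Choose a preimage of each member of the sequence
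$$z_1,\dots,z_{g-1},\ t,\ s_i,\ r_i,\ z_{g+1},\dots,z_\ell,$$
using $v$ for $t$ and $w$ for $s_i$.

The vectors of individual utilities at these worlds form a zigzag. Indeed, the labels alternate, and $\hat u_1(v)\le\hat u_1(w)$. Every other comparison needed for Definition 6 is a strict inequality in $\mathfrak F$, so it is preserved by (1). This zigzag has length $\ell+2$, a contradiction. ∎

**Lemma 10.** *Frame $\mathfrak F$ validates every formula of $L(F)$ with at most $k$ variables.*

*Proof.* Fix a valuation of $k$ variables. Let $\tau(w)$ record their truth values at $w$ and whether $w\in S$, and let $T=\tau[W]$. Since $m>2^k$, there are $i<j$ with $\tau(s_i)=\tau(s_j)$.

Let $\mathfrak F'$ be the $F$-frame on $W\cup\{s_i^*\}$ with the true utilities. In it, agent $1$ has the classes $S'=S\cup\{s_i^*\}$ and $W\setminus S$, and all other agents distinguish all worlds. Extend $\tau$ to $\tau'$ by $\tau'(s_i^*)=\tau(s_i)$. Assumption 1 of Lemma 3 holds. We check assumption 2 for each agent $a$.

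*Case I: $a\ne1$.* The table gives $u_a(s_i)\le u_a(s_i^*)\le u_a(s_j)$, and these three worlds have the same image. Thus the extra world does not affect which preimages are $a$-cuts.

*Case II: $a=1$.* In $\mathfrak F'$, the set $S'\cup\{t\}$ is an interval of the order given by $u_1$. The order in $\mathfrak F$ is obtained by collapsing this interval to one level and deleting $s_i^*$. Hence, if $\tau^{-1}X$ is a $1$-cut of $\mathfrak F$, then $\tau'^{-1}X$ is a $1$-cut of $\mathfrak F'$.

Conversely, let $\tau'^{-1}X$ be a $1$-cut of $\mathfrak F'$ that is visible to agent $1$. If it split $S'$, then it would contain $r_1$ and omit $z_{g-1}$. It would then split both classes, contrary to visibility. So it does not split $S'$. Since $u_1(s_i^*)=u_1(t)$, it does not split $S'\cup\{t\}$ either. Therefore $\tau^{-1}X$ is a $1$-cut of $\mathfrak F$.

Lemma 3 now gives the statement. ∎

Lemmas 9, 10, and 2 yield the first half of the impossibility result.

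**Theorem 1.** *If $F$ is a non-dictatorial welfare function whose zigzags have bounded length, then $L(F)$ is not boundedly axiomatizable.* ∎

## 8. Unbounded Zigzags

In this section, $F$ is a tame welfare function with arbitrarily long zigzags. We may assume that these are zigzags for individuals $1$ and $2$.

**Lemma 11.** *For some $c^*\in\mathbb R^{n-2}$, the function $G(x,y)=F(x,y,c^*)$ is differentiable, with both partial derivatives positive, at some point $(x^*,y^*)$.*

*Proof.* Let $h_c(\lambda,x)$ be the largest $y$ such that $F(x,y,c)\le\lambda$, whenever there is one. On its domain, $F(x,h_c(\lambda,x),c)=\lambda$. The function $h_c$ is nonincreasing in $x$ and strictly increasing in $\lambda$. By (T1), there is a bound $B$, independent of $c$ and $\lambda$, on the number of components of the range of $h_c(\lambda,\cdot)$.

Take a flat zigzag with points $(x_j,y_j,c^*)$ in which, apart from its two ends, a low point is followed by a high point more than $B$ times. Write $h=h_{c^*}$. Let $\lambda$ lie in the open interval between the low and the high values of $F$. Then $h(\lambda,x_j)$ is defined for each inner point, by monotonicity and the values of $F$ at that point and its neighbours. If inner points $j$ and $j+1$ are low and high respectively, then
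$$h(\lambda,x_j)\ge y_j>y_{j+1}>h(\lambda,x_{j+1}).$$
So the range of $h(\lambda,\cdot)$ has more than $B$ elements. Having at most $B$ components, it is infinite.

Choose such a $\lambda$ outside the finitely many vertical lines of (T2). Then $h(\lambda,\cdot)$ is nonconstant within some open cell, so $\partial h/\partial x<0$ on some open disc in that cell. Since $h$ is strictly increasing in $\lambda$, we have $\partial h/\partial\lambda>0$ at some point of the disc. By the inverse function theorem, $G$ is differentiable at the corresponding point, with partial derivatives
$$G_x=-\frac{\partial h/\partial x}{\partial h/\partial\lambda}>0,\qquad G_y=\frac1{\partial h/\partial\lambda}>0.\qquad∎$$

Fix $k$ and an odd number $m>(n+1)2^k$. For an integer $s$, let $\bar s\in\{1,\dots,m\}$ be congruent to $s$ modulo $m$.

For parameters $e\in\mathbb R^m$ and $c\in\mathbb R^{n-2}$, put $f_s(x)=F(x,e_{\bar s},c)$. Let $P_{e,c}$ be the set of all $x_0$ for which there are $x_2,x_4,\dots,x_{2m}$ such that $x_{2m}=x_0$ and
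$$f_s(x_{s-1})>f_{s+1}(x_{s+1})\qquad\text{for }s=1,3,\dots,2m-1.\tag{2}$$
By (T1), all sets $P_{e,c}$ have at most $M$ components, for some $M$.

The impostor will consist of $2M+1$ cycles of length $2m$. For $1\le j\le2M+1$ and $0\le s\le2m$, define the *vertex*
$$q_{j,s}=2^{m+2}j+\sum_{r=1}^s(-1)^{r+1}2^{\bar r}.$$
Since $m$ is odd, terms $r$ and $r+m$ cancel. The sum therefore equals $-\sum_{r\in J}(-2)^r$, where $J=\{1,\dots,s\}$ for $s\le m$ and $J=\{s-m+1,\dots,m\}$ for $s>m$. Different sets $J$ give different sums, all of absolute value below $2^{m+1}$. Hence $q_{j,2m}=q_{j,0}$, and otherwise the vertices are distinct integers. We call $q_{j,s}$ even or odd according to the parity of $s$.

The worlds are the *edges* $w=(j,s)$ with $1\le s\le2m$, where $(j,s)$ joins $q_{j,s-1}$ to $q_{j,s}$. Let $x(w)$ be the even end of $w$, let $z(w)$ be its odd end, and let $y(w)=2^{\bar s}$. Then $z(w)=x(w)+y(w)$. Put $\sigma(w)=(-1)^{j+s}$, and call $w$ *high* if $\sigma(w)=1$ and *low* otherwise. Each vertex lies on one high edge and one low edge.

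With $\delta=1/(20m)$, let $\mathfrak F$ be the frame with perfect information in which
$$u_0=z+\sigma\delta,\qquad u_1=x-\sigma\delta,\qquad u_2=y-\sigma\delta,\qquad u_a=-\sigma\quad(a\ge3).$$
Let $\Delta$ be its formula from Lemma 4.

**Lemma 12.** *Formula $\neg\Delta$ belongs to $L(F)$.*

*Proof.* Suppose not. Choosing one preimage of each edge in Lemma 4, we obtain utilities $\hat u_a$ on the edges that satisfy $\hat u_0=F(\hat u_1,\dots,\hat u_n)$ and preserve all strict inequalities of $\mathfrak F$. We can therefore choose the following numbers, each above the stated utility of the relevant high edges and below that of the relevant low edges:

- a number $e_r$, for utility $\hat u_2$ and the edges $(j,s)$ with $\bar s=r$;
- a number $c_a$, for utility $\hat u_a$ and all edges, where $a\ge3$;
- a number $x_{j,s}$, for utility $\hat u_1$ and the two edges at an even vertex $q_{j,s}$.

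Here $x_{j,2m}=x_{j,0}$ and $x_{1,0}<x_{2,0}<\dots<x_{2M+1,0}$.

Let $w=(j,s)$, and let $x$ be the number chosen at its even end. By monotonicity, $f_s(x)\ge\hat u_0(w)$ if $w$ is high, and $f_s(x)\le\hat u_0(w)$ if $w$ is low. At each odd vertex, the high edge has the greater value of $\hat u_0$. Consequently, for odd $j$ the numbers $x_{j,s}$ satisfy (2), so $x_{j,0}\in P_{e,c}$. For even $j$ they satisfy (2) with all inequalities reversed.

Let $j$ be even, and suppose that $x_0,x_2,\dots,x_{2m}$ witness $x_{j,0}\in P_{e,c}$. If $s$ is odd and $x_{s-1}\le x_{j,s-1}$, then
$$f_{s+1}(x_{s+1})<f_s(x_{s-1})\le f_s(x_{j,s-1})<f_{s+1}(x_{j,s+1}),$$
so $x_{s+1}<x_{j,s+1}$. By induction, $x_{2m}<x_{j,2m}$, although both equal $x_{j,0}$.

Thus $x_{j,0}\in P_{e,c}$ exactly when $j$ is odd. Hence $P_{e,c}$ has at least $M+1$ components, a contradiction. ∎

**Lemma 13.** *Frame $\mathfrak F$ validates every formula of $L^{\mathrm{pi}}(F)$ with at most $k$ variables.*

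*Proof.* Fix a valuation of $k$ variables, and let $\tau(w)$ record their truth values at $w$. For each fibre of $\tau$ and each agent $a$, choose a world of least and a world of greatest utility $u_a$ in that fibre. Let $V$ be the set of chosen worlds. A union of fibres is an $a$-cut of $\mathfrak F$ iff its intersection with $V$ is a cut of $u_a$ restricted to $V$. By Lemma 3, it suffices to give an $F$-frame on $V$, with perfect information, in which each agent orders $V$ as in $\mathfrak F$.

Since $|V|\le2(n+1)2^k<2m$, the edges in $V$ form disjoint paths. Define $\theta:V\to\mathbb R$ along each path. Start with $0$, and change the value by $\pm3\delta$ from each edge to the next. If the shared vertex is even, use the sign of the change in $u_1$. If it is odd, use the sign of the change in $u_0$. Then $|\theta|+\delta<1/2$.

Put $X=x+\theta$ and $Y=u_2$. Function $X$ orders $V$ as $u_1$ does. Function $X+Y=z+\theta-\sigma\delta$ orders $V$ as $u_0$ does, because at a shared odd vertex the change of $3\delta$ outweighs the change of $2\delta$. In particular, $X+Y$ is injective.

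Using Lemma 11, define
$$u_1'=x^*+\varepsilon X/G_x,\qquad u_2'=y^*+\varepsilon Y/G_y,\qquad u_a'=c_a^*-\varepsilon'\sigma\quad(a\ge3).$$
Then $G(u_1',u_2')=G(x^*,y^*)+\varepsilon(X+Y)+o(\varepsilon)$. Choose $\varepsilon>0$ small enough, and then $\varepsilon'>0$ small enough. The function $u_0'=F(u_1',\dots,u_n')$ then orders $V$ as $u_0$ does. ∎

Since $L(F)\subseteq L^{\mathrm{pi}}(F)$, frame $\mathfrak F$ is a $k$-impostor for both logics. Lemma 2 gives the second half of the impossibility result.

**Theorem 2.** *If a tame welfare function $F$ has arbitrarily long zigzags, then neither $L(F)$ nor $L^{\mathrm{pi}}(F)$ is boundedly axiomatizable.* ∎

## 9. Axioms

We now turn to the positive results. Our *base system* restates principles of [3]. Its rules are Modus Ponens and $\varphi/\mathsf N\varphi$. It has a finite basis for classical propositional logic, the S5 axioms for $\mathsf N$ and for each $\mathsf K_a$, the axiom $\mathsf N\varphi\to\mathsf K_a\varphi$, and the following axioms, where $\mathsf E\in\{\mathsf H,\mathsf S\}$.

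1. Grounding: $\mathsf E_a\varphi\to\mathsf K_a\varphi\wedge\neg\mathsf N\varphi$.
2. Substitution: $\mathsf N(\varphi\leftrightarrow\psi)\to(\mathsf E_a\varphi\to\mathsf E_a\psi)$.
3. Coherence: $\mathsf C_a\varphi\wedge\mathsf C_a\psi\to\mathsf N(\varphi\to\psi)\vee\mathsf N(\psi\to\varphi)$.
4. Predictability: $\mathsf C_a\varphi\to\mathsf D_a\varphi$.

System $\mathbf{Dict}_d$ describes a planner who follows individual $d$. It adds two axioms to the base system:

5. $\mathsf C_0\varphi\wedge\mathsf C_d\psi\to\mathsf N(\varphi\to\psi)\vee\mathsf N(\psi\to\varphi)$.
6. $\mathsf C_0\varphi\vee\mathsf C_d\varphi\to\mathsf D_0\varphi\wedge\mathsf D_d\varphi$.

System $\mathbf{Par}$ describes a planner with an unspecified welfare function. Its axioms become symmetric in all agents if the planner's order is reversed. Put $\mathsf C_0'\varphi=\mathsf C_0\neg\varphi$ and $\mathsf D_0'\varphi=\mathsf D_0\neg\varphi$. For $i\in I$, put $\mathsf C_i'=\mathsf C_i$ and $\mathsf D_i'=\mathsf D_i$. With $a$ and $b$ ranging over $\mathcal A$, the system adds to the base system:

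7. $\bigwedge_a\mathsf C_a'\varphi_a\to\mathsf N\big(\bigvee_a\varphi_a\big)\vee\mathsf N\big(\bigvee_a\neg\varphi_a\big)$.
8. $\mathsf C_b'\alpha\wedge\mathsf C_b'\beta\wedge\mathsf N(\alpha\to\varphi)\wedge\mathsf N(\varphi\to\beta)\wedge\bigwedge_{a\ne b}\big(\mathsf C_a'\psi_a\wedge\mathsf N(\beta\wedge\neg\alpha\to(\varphi\leftrightarrow\neg\psi_a))\big)\to\mathsf D_b'\varphi$.

System $\mathbf{Min}$ describes a maximin planner under perfect information. Let $\gamma_i$ abbreviate $\psi_i\wedge\mathsf C_i\psi_i\wedge\overline{\mathsf N}(\varphi\wedge\neg\psi_i)$. This formula guarantees that individual $i$ is better off than in some $\varphi$-world. With $i$ and $j$ ranging over $I$, the system adds to the base system:

9. $\varphi\to\mathsf K_a\varphi$, for each $a\in\mathcal A$.
10. $\mathsf C_0\varphi\wedge\bigwedge_i\gamma_i\to\varphi$.
11. $\mathsf C_0\varphi\wedge\mathsf C_i\alpha\wedge\mathsf C_i\beta\wedge\mathsf N\big(\beta\wedge\neg\alpha\wedge\neg\varphi\to\bigwedge_{j\ne i}\gamma_j\big)\to\mathsf C_i(\alpha\vee(\beta\wedge\varphi))$.
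12. $\mathsf C_0\varphi\wedge\mathsf C_0\beta\wedge\bigwedge_i\mathsf C_i\chi_i\wedge\mathsf N\big(\beta\wedge\neg\varphi\wedge\theta\to\bigwedge_i(\chi_i\vee\gamma_i)\big)\wedge\mathsf N\big(\beta\wedge\neg\varphi\wedge\neg\theta\to\bigwedge_i\neg\chi_i\big)\to\mathsf C_0(\varphi\vee(\beta\wedge\theta))$.

Since $\mathcal A$ is finite, all three systems are finite calculi.

## 10. Soundness

**Lemma 14.** *System $\mathbf{Dict}_d$ is sound for $F$-frames when the welfare function $F$ depends only on its $d$-th argument. System $\mathbf{Par}$ is sound for $F$-frames for every welfare function $F$. System $\mathbf{Min}$ is sound for $\min$-frames with perfect information.*

*Proof.* The base system is sound by Definition 3, Lemma 1, and the fact that the cuts of one function form a chain. Axioms 5 and 6 hold because $u_0$ and $u_d$ have the same cuts.

For $\mathbf{Par}$, put $v_0=-u_0$ and $v_i=u_i$ for $i\in I$. The primed abbreviations refer to cuts of these functions. Definition 1 and monotonicity give, for each $b\in\mathcal A$:
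$$\text{if }v_a(w')<v_a(w)\text{ for all }a\ne b,\text{ then }v_b(w)<v_b(w').\tag{3}$$
Thus no world exceeds another in all functions $v_a$, which proves axiom 7. For axiom 8, let $w\nVdash\varphi$ and $w'\Vdash\varphi$. We need $v_b(w)<v_b(w')$. This is clear if $w\nVdash\beta$ or $w'\Vdash\alpha$. Otherwise both worlds satisfy $\beta\wedge\neg\alpha$, and (3) applies.

For $\mathbf{Min}$, axiom 9 is clear, and all sets are visible. If $\|\varphi\|$ is a $0$-cut, then
$$w'\Vdash\gamma_i\text{ and }w\nVdash\varphi\quad\text{imply}\quad u_i(w')>u_0(w).\tag{4}$$
Indeed, for a world $v\Vdash\varphi\wedge\neg\psi_i$ we have $u_i(w')>u_i(v)\ge u_0(v)>u_0(w)$. Taking $w'=w$ proves axiom 10.

For axioms 11 and 12, let $w$ lie outside and $w'$ inside the set that is claimed to be a cut. In axiom 11, the only case not settled by the cuts $\alpha$ and $\beta$ has $w\Vdash\beta\wedge\neg\alpha\wedge\neg\varphi$ and $w'\Vdash\varphi$. By (4), $u_j(w)>u_0(w)$ for all $j\ne i$. Hence $u_i(w)=u_0(w)<u_0(w')\le u_i(w')$.

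In axiom 12, the only case not settled by the cuts $\varphi$ and $\beta$ has both worlds satisfying $\beta\wedge\neg\varphi$, with $w'\Vdash\theta$ and $w\nVdash\theta$. For each $i$, either the cut $\chi_i$ or (4) gives $u_i(w')>u_0(w)$. Hence $u_0(w')>u_0(w)$. ∎

## 11. Canonical Types

We prove completeness for single formulae, using finitely many types. We do not rely on the completeness theorem of [3]. Its proof lists a countable chain in order type at most $\omega$, which is not possible for every countable chain.

Fix one of the three systems and a formula $\varphi_0$ consistent in it. Take a maximal consistent set $\Gamma$ containing $\varphi_0$. Let $\Omega$ be the family of maximal consistent sets that include $\{\psi\mid\mathsf N\psi\in\Gamma\}$. The usual S5 arguments show that $\Gamma\in\Omega$ and that, for $Y\in\Omega$:

- $\mathsf N\psi\in Y$ iff $\psi$ belongs to all members of $\Omega$;
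- $\mathsf K_a\psi\in Y$ iff $\psi$ belongs to all members of $\Omega$ that have the same $\mathsf K_a$-formulae as $Y$.

By these facts and Substitution, formulae that belong to the same members of $\Omega$ are interchangeable under all modalities.

Let $\Sigma$ consist of the subformulae of $\varphi_0$, together with $\mathsf K_a\psi$ for each subformula $\mathsf H_a\psi$ or $\mathsf S_a\psi$. The *type* of $Y\in\Omega$ is $Y\cap\Sigma$. Let $T$ be the finite set of types. For each $X\subseteq T$, choose a Boolean combination $\widehat X$ of members of $\Sigma$ that belongs to $Y\in\Omega$ iff the type of $Y$ is in $X$. Put
$$\mathcal C_a=\{X\mid\mathsf C_a\widehat X\in\Gamma\},\qquad\mathcal D_a=\{X\mid\mathsf D_a\widehat X\in\Gamma\}.$$
By Coherence, $\mathcal C_a$ is a chain, and it contains $\varnothing$ and $T$. By Predictability, $\mathcal C_a\subseteq\mathcal D_a$. Let $\rho_a(t)$ be the number of members of $\mathcal C_a$ containing $t$. The cuts of $\rho_a$ are exactly the members of $\mathcal C_a$.

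**Lemma 15 (truth).** *Let $\tau:W\to T$ be surjective, and let $u_a:W\to\mathbb R$ for $a\in\mathcal A$. Suppose that for each agent $a$ and each $X\subseteq T$,*
$$X\in\mathcal C_a\ \Longrightarrow\ \tau^{-1}X\text{ is an }a\text{-cut}\ \Longrightarrow\ X\in\mathcal D_a.\tag{5}$$
*Then $\varphi_0$ is satisfied in a model with worlds $W$ and utilities $u_a$. For system $\mathbf{Min}$, the model can be chosen with perfect information.*

*Proof.* Let $\pi(p)=\{w\mid p\in\tau w\}$. Let $w\sim_aw'$ if $\tau w$ and $\tau w'$ contain the same $\mathsf K_a$-formulae. For $\mathbf{Min}$, use equality instead. We show by induction that $w\Vdash\chi$ iff $\chi\in\tau w$, for $\chi\in\Sigma$.

The Boolean cases are immediate. The cases of $\mathsf N$ and $\mathsf K_a$ follow from surjectivity and the S5 facts above, or from axiom 9 when $\sim_a$ is equality.

Let $\chi=\mathsf H_a\psi$ and $X=\{t\mid\psi\in t\}$, so that $\|\psi\|=\tau^{-1}X$. If $\chi\in\tau w$, then $X\in\mathcal C_a$. By Grounding, also $w\Vdash\mathsf K_a\psi$ and $X\ne T$. So $w\Vdash\chi$ by (5).

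Conversely, let $w\Vdash\chi$. Then any $Y\in\Omega$ of type $\tau w$ contains $\mathsf K_a\psi$ and $\neg\mathsf N\psi$. By (5), it contains $\mathsf D_a\psi$. Hence it contains $\chi$.

The case of $\mathsf S_a\psi$ is the same, with (5) applied to $T\setminus X$. ∎

## 12. Completeness

We keep the notation of Section 11. For each system, it remains to find utilities satisfying (5).

### 12.1. Dictatorships

**Lemma 16.** *If the welfare function $F$ depends only on its $d$-th argument, then every $\mathbf{Dict}_d$-consistent formula is satisfied in an $F$-model.*

*Proof.* By axioms 5 and 6, $\mathcal C_0\cup\mathcal C_d$ is a chain included in $\mathcal D_0\cap\mathcal D_d$. Take $W=T$. Let $u_d(t)$ count the members of this chain containing $t$, and let $u_i=\rho_i$ for the other individuals. Then $u_0=F(u_1,\dots,u_n)$ has the same cuts as $u_d$, and (5) holds. ∎

### 12.2. Arbitrary Welfare Functions

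The difficulty here is to avoid creating cuts that the axioms do not predict. We use several worlds of each type, ordered by the next lemma.

**Lemma 17.** *Let $\lhd$ be a strict partial order on a finite nonempty set $T$. There is a finite list of all elements of $T$, with repetitions allowed, such that*

1. *if $s\lhd t$, then all occurrences of $s$ precede all occurrences of $t$;*
2. *if all entries outside a set $X\subseteq T$ precede all entries in $X$, then $s\lhd t$ for all $s\notin X$ and $t\in X$.*

*Proof.* We use induction on $|T|$. If $T$ divides into two nonempty parts with the first entirely below the second, concatenate their lists.

Otherwise, the directed graph with an arrow from $s$ to $t$ whenever $s\lhd t$ fails is strongly connected. Take a shortest path $t_1,\dots,t_m$ from a minimal element to a maximal element. Then $t_i\lhd t_j$ whenever $j\ge i+2$. Consecutive elements are incomparable: $t_{i+1}\lhd t_i$ would either contradict the maximality of $t_m$ or give $t_{i+1}\lhd t_{i+2}$. Therefore the list
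$$t_1;\quad t_2,t_1;\quad t_3,t_2;\quad\dots;\quad t_m,t_{m-1};\quad t_m$$
satisfies item 1.

Insert the remaining elements one at a time. Put each just after the last entry that is below it, or just after the first entry if there is no such entry. This preserves item 1 and the two end entries.

Each of $t_i$ and $t_{i+1}$ has an occurrence before an occurrence of the other. So a set $X$ as in item 2 contains all of $t_1,\dots,t_m$ or none of them. Since these include both end entries, $X$ is $T$ or $\varnothing$. ∎

**Lemma 18.** *Every $\mathbf{Par}$-consistent formula is satisfied in a finite $F$-model for some piecewise linear welfare function $F$, with finitely many pieces, that is strictly increasing in each argument.*

*Proof.* Put $r_0=-\rho_0$ and $r_i=\rho_i$ for $i\in I$. Then $X$ is a cut of $r_a$ iff $\mathsf C_a'\widehat X\in\Gamma$. By axiom 7,
$$\text{there are no }s,t\in T\text{ such that }r_a(s)<r_a(t)\text{ for all }a\in\mathcal A.\tag{6}$$
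Let $s\lhd_bt$ if either $r_b(s)<r_b(t)$, or $r_b(s)=r_b(t)$ and $r_a(t)<r_a(s)$ for all $a\ne b$. This is a strict partial order.

*Claim 1. If $s\lhd_bt$ for all $s\notin X$ and $t\in X$, then $\mathsf D_b'\widehat X\in\Gamma$.*

If $X$ is a cut of $r_b$, use Predictability. Otherwise $X$ splits one level set $B$ of $r_b$, includes all higher levels, and avoids all lower ones. Apply axiom 8 to $\varphi=\widehat X$. Let $\alpha$ define the union of the higher levels, let $\beta$ define that union together with $B$, and let $\psi_a$ define $\{t\mid r_a(t)\ge\min_{s\in B\setminus X}r_a(s)\}$. This proves the claim.

For each $b\in\mathcal A$, take a list for $\lhd_b$ from Lemma 17, and let $m_b$ be its length. If its $p$-th entry is $s$, define an open box $Q_{b,p}=\prod_{a\in\mathcal A}(l_a,h_a)$ *of type $s$* by
$$(l_b,h_b)=\Big(r_b(s)+\frac{p-1}{m_b},\ r_b(s)+\frac p{m_b}\Big),\qquad(l_a,h_a)=(r_a(s),r_a(s)+1)\quad(a\ne b).$$

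*Claim 2. The upper corner $h$ of a box and the lower corner $l'$ of a box never satisfy $h\le l'$ coordinatewise.*

Suppose that they do, for $Q_{b,p}$ of type $s$ and $Q_{c,p'}$ of type $t$. For $a\ne c$ we have $r_a(s)<h_a\le l_a'=r_a(t)$. If $b\ne c$, then also $r_c(s)+1=h_c\le l_c'<r_c(t)+1$, contrary to (6). If $b=c$, then $r_c(s)\le r_c(t)$, and (6) forces equality. Thus $t\lhd_cs$, so $p'<p$ and $l_c'<h_c$. This contradiction proves the claim.

Taking the outer maximum over the upper corners $h$ of all boxes, define
$$F(x)=\max_h\Big(\varepsilon-h_0-R\sum_{i\in I}\max(h_i-x_i,0)\Big)+\delta\sum_{i\in I}x_i.$$
Choose $\varepsilon>0$ small, then $R$ large, and then $\delta>0$ small. Every box, with corners $l'$ and $h'$, then satisfies
$$F(h_1',\dots,h_n')>-h_0'\qquad\text{and}\qquad F(l_1',\dots,l_n')<-l_0'.$$
The first inequality comes from the box's own term. For the second, a term with $h_i\le l_i'$ for all $i\in I$ has $h_0>l_0'$ by Claim 2, and all other terms tend to $-\infty$ as $R$ grows.

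By continuity, each box contains a point $(v_0,\dots,v_n)$ with $v_0=-F(v_1,\dots,v_n)$. Let $W$ have one world for each box, with $\tau$ giving the type of the box. Use the chosen point to set $u_i=v_i$ and $u_0=-v_0$.

The preimage of a cut of $r_b$ is a cut of $v_b$, because $r_b(\tau w)<v_b(w)<r_b(\tau w)+1$. Conversely, let $\tau^{-1}X$ be a cut of $v_b$. The value of $v_b$ increases along $Q_{b,1},Q_{b,2},\dots$, so Lemma 17 and Claim 1 give $\mathsf D_b'\widehat X\in\Gamma$. After taking complements for $b=0$, this is (5). ∎

### 12.3. Maximin with Perfect Information

**Lemma 19.** *Every $\mathbf{Min}$-consistent formula is satisfied in a $\min$-model with perfect information.*

*Proof.* Write $s<_at$ and $s\le_at$ for the comparisons given by $\rho_a$, and call the level sets of $\rho_a$ the *$a$-blocks*. For a $0$-block $S$, let $U_S$ be the union of the higher $0$-blocks, and put
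$$V_{S,i}=\{t\mid r<_it\text{ for some }r\in U_S\},\qquad A(s)=\{i\in I\mid s\notin V_{S,i}\}\quad(s\in S).$$
Informally, $A(s)$ lists the individuals who could be the worst off at $s$. Whenever we apply axioms 10–12 to $S$, we take $\varphi=\widehat{U_S}$ and $\psi_i=\widehat{V_{S,i}}$. Then $\gamma_i$ also defines $V_{S,i}$. In particular, axiom 10 gives $A(s)\ne\varnothing$. The definition of $A$ also gives:
$$\text{if }t\in S,\ i\in A(t),\text{ and }r\le_it,\text{ then either }r<_0t,\text{ or }r\in S\text{ and }i\in A(r).\tag{7}$$

*Step 1: a path in each $0$-block.* For $s,t\in S$, write $s\to t$ if $t\le_is$ for some $i\in A(t)$. This graph is strongly connected. Otherwise $S$ divides into nonempty parts $S^-$ and $S^+$ with no arrow from $S^-$ to $S^+$. Apply axiom 12 with $\beta$, $\theta$, and $\chi_i$ defining $U_S\cup S$, $S^+$, and $\{t\mid s<_it\text{ for all }s\in S^-\}$. It gives $U_S\cup S^+\in\mathcal C_0$, which is impossible because this set splits $S$.

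The complement of $\to$ is irreflexive because $A(s)\neq\varnothing$, and it is transitive by (7). A maximal element of this strict partial order has an arrow to every element of $S$.

Pick $s\in S$ and $i_1\in A(s)$, and let $t_1$ be a $\le_{i_1}$-least element of $S$. By (7), $i_1\in A(t_1)$. Let $t_1\to\dots\to t_m$ be a shortest path from $t_1$ to an element that has an arrow to every element of $S$.

*Step 2: the model.* For each $0$-block $S$, let $o=(|T|+2)\rho_0(s)$, where $s\in S$. Both $o$ and $m$ depend on $S$. Put $d(t_p)=o+p$, and put $d(r)=o$ for the other elements $r$ of $S$. For $s\in S$, let $h_0(s)=o+m+1$ and $J_0(s)=[o,h_0(s)]$.

Choose $\varepsilon>0$ such that $\varepsilon\rho_i<1$ for all $i\in I$, and define
$$h_i(s)=\max_{r\le_is}d(r)+\varepsilon\rho_i(s),\qquad l_i(s)=\max_{r<_is}h_i(r),\qquad J_i(s)=(l_i(s),h_i(s)],$$
where an empty maximum is $-\infty$. For each agent $a$, the interval $J_a(s)$ depends only on the $a$-block of $s$, and higher blocks have strictly higher intervals.

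A *copy* of $s$ is a pair $(s,x)$ such that $x_i\in J_i(s)$ for all $i\in I$ and $\min x\in J_0(s)$. Let $W$ be the set of all copies, with $\tau(s,x)=s$, $u_i(s,x)=x_i$, and $u_0(s,x)=\min x$. The first implication of (5) holds. It remains to show that every type has a copy, and that $X$ splits no $a$-block whenever $\tau^{-1}X$ is an $a$-cut. Such an $X$ is then a cut of $\rho_a$, so $X\in\mathcal C_a\subseteq\mathcal D_a$.

*Step 3: the planner's cuts.* Fix $S$ and $s\in S$. Note that $h_j(s)\ge d(s)\ge o$ for all $j\in I$. Type $s$ has a copy with $u_0=\lambda$ whenever $\lambda\in J_0(s)$ and
$$l_i(s)<\lambda\le\min_{j\in I}h_j(s)\quad\text{for some }i\in I.\tag{8}$$
To see this, take $x_i=\lambda$ and $x_j=h_j(s)$ for $j\neq i$. We use (8) three times.

First, by (7), every $r<_{i_1}t_1$ lies in a lower $0$-block. So $l_{i_1}(t_1)<o$, and copies of $t_1$ attain all values of $u_0$ in $[o,o+1]$.

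Second, let $i$ witness $t_p\to t_{p+1}$, and let $r<_it_{p+1}$. By (7), either $r$ lies in a lower $0$-block, or $t_p\to r$ and $r\notin\{t_p,t_{p+1}\}$. Since the path is shortest, $d(r)\le o+p-1$ in both cases. So $l_i(t_{p+1})<o+p$, and copies of $t_{p+1}$ attain all values in $[o+p,o+p+1]$.

Third, for any $s\in S$, let $i$ witness $t_m\to s$. Every $r<_is$ differs from $t_m$ and lies in $S$ or in a lower $0$-block. So $l_i(s)<o+m$, and (8) holds for $\lambda=\min(o+m,\min_jh_j(s))$. Thus $s$ has a copy with $u_0\in[o,o+m]$.

Consequently, consecutive types on the path have copies with equal values of $u_0$, and every type in $S$ shares such a value with a type on the path. Hence no $0$-cut $\tau^{-1}X$ has $X$ splitting $S$.

*Step 4: the individuals' cuts.* For $j\in A(s)$, statement (7) gives $l_j(s)<h_0(s)$. So $s$ has a copy $x^j$ whose $j$-th coordinate is $\min(h_j(s),h_0(s))$ and whose other coordinates are at the tops of their intervals.

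Suppose that $\tau^{-1}X$ is an $i$-cut and that $X$ splits an $i$-block $B$. Let $s\in B\setminus X$ and $t\in B\cap X$, and let $(t,y)$ be a copy of $t$. For each $j\in A(s)$ we have $x_i^j<y_i\le h_i(s)$. Therefore $A(s)=\{i\}$ and $x_i^i=h_0(s)$. If $t\le_0s$, then lowering $y_i$ to $h_0(s)$ leaves $\min y$ unchanged. This gives a copy of $t$ that ties with a copy of $s$ for agent $i$, which is impossible. Thus $A(s)=\{i\}$ and $s<_0t$ for all such $s$ and $t$.

Let $S$ be the lowest $0$-block that meets $B$. Then $U_S$ splits $B$, and $B\setminus U_S\subseteq V_{S,j}$ for all $j\ne i$. Let $E$ be the union of the $i$-blocks above $B$. Axiom 11, with $\alpha$ and $\beta$ defining $E$ and $E\cup B$, gives $E\cup(B\cap U_S)\in\mathcal C_i$. This set splits $B$, a contradiction. ∎

### 12.4. Final Steps

**Theorem 3 (dictatorship).** *For a tame welfare function $F$, the following are equivalent:*

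1. *$F$ is dictatorial;*
2. *$L(F)$ is finitely axiomatizable;*
3. *$L(F)$ is boundedly axiomatizable.*

*Proof.* Item 1 implies item 2 by Lemmas 14 and 16, and item 2 implies item 3 by definition. If $F$ is not dictatorial, then item 3 fails by Theorem 1 or Theorem 2, according to whether the zigzags of $F$ have bounded length. ∎

**Theorem 4.** *A formula is provable in $\mathbf{Par}$ iff it belongs to $L(F)$ for all welfare functions $F$, and also iff it belongs to $L(F)$ for all tame welfare functions $F$. Moreover, there is a welfare function $F_\infty$, strictly increasing in each argument, such that $\mathbf{Par}$ axiomatizes $L(F_\infty)$.*

*Proof.* The first statement follows from Lemmas 14 and 18.

For the second, index the $\mathbf{Par}$-consistent formulae by the integers. Lemma 18 gives a function $F_j$ and a finite $F_j$-model for formula number $j$. After an increasing affine change of coordinates, all individual utilities in this model lie in $[j,j+1]$. Let $\kappa_j(x)$ replace each coordinate of $x$ by the nearest point of $[j,j+1]$. Put
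$$F_\infty(x)=\sum_{j\in\mathbb Z}\varepsilon_jF_j(\kappa_j(x)),$$
with coefficients $\varepsilon_j>0$ small enough for uniform convergence.

This function is continuous and strictly increasing in each argument. On $[j,j+1]^n$ it equals $\varepsilon_jF_j$ plus a constant. Hence model number $j$ becomes an $F_\infty$-model after a change of $u_0$ that preserves its cuts. So every consistent formula is satisfied in an $F_\infty$-model. ∎

By Theorem 3, the function $F_\infty$ is not tame.

For the last theorem, recall that $F$ is *symmetric* if it is invariant under permutations of its arguments, and *quasi-concave* if all sets $\{x\mid F(x)>\lambda\}$ are convex. Together these conditions express impartiality and weak aversion to inequality.

**Theorem 5 (maximin).** *Let $F$ be a tame, symmetric, quasi-concave welfare function. Then $L^{\mathrm{pi}}(F)$ is finitely axiomatizable iff $F(x)=g(\min x)$ for some strictly increasing function $g$.*

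*Proof.* $(\Leftarrow)$ Applying $g$ changes no cuts. So $\mathbf{Min}$ axiomatizes $L^{\mathrm{pi}}(F)$ by Lemmas 14 and 19.

$(\Rightarrow)$ By Theorem 2, the zigzags of $F$ have bounded length. Suppose that $F$ has a zigzag labelled high, low, high. By Lemma 5, we may take it to be flat. Write its points as $(x_1,y_1),(x_2,y_2),(x_3,y_3)$, and let $G$ be the restriction of $F$ to their coordinate plane.

The set $U=\{(x,y)\mid G(x,y)>G(x_2,y_2)\}$ is open, convex, and upward closed. The function $h(x)=\inf\{y\ge y_3\mid(x,y)\in U\}$ is therefore finite, convex, and nonincreasing on $[x_1,\infty)$. In particular, it is continuous on $[x_2,x_3]$. Also $h(x_2)\ge y_2>y_3=h(x_3)$.

Hence, for every $m$, there are $a_1<\dots<a_m$ with $h(a_1)>\dots>h(a_m)>y_3$. For small $\varepsilon>0$, the points
$$(a_1,h(a_1)+\varepsilon),\ (a_1,h(a_1)),\ \dots,\ (a_m,h(a_m)+\varepsilon),\ (a_m,h(a_m))$$
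lie alternately inside and outside $U$ and form a zigzag of length $2m$. This contradicts the bound.

So Lemma 6 applies. The coordinatewise minimum of all permutations of $x$ is $(\min x,\dots,\min x)$. By symmetry, $F(x)=g(\min x)$, where $g(t)=F(t,\dots,t)$. ∎

## 13. Conclusion

Among tame welfare functions, only dictatorships give happiness and sadness a finitely axiomatizable logic. There are two different obstacles. A function with arbitrarily long zigzags, such as the sum, obeys laws about long cycles of exchanges, and these laws persist under perfect information. A non-dictatorial function with bounded zigzags obeys laws whose intermediate steps concern cuts that an agent cannot see. For maximin, Theorems 3 and 5 show that imperfect information is the only obstacle.

Two questions remain open. The first is which tame functions, without symmetry or quasi-concavity, have finitely axiomatizable logics under perfect information. The second is what happens when the planner's preferences are judged by welfare orderings that have no continuous numerical representation, such as leximin [5].
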